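# The Price of Constant Speeds for Translating Evaders against a Free-Order Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pursuer that must intercept $n$ slower evaders in an order of its own choosing. The evaders move in the positive $Y$ direction with speeds in a fixed interval. They start in a fixed compact region that has nonempty interior and does not contain the pursuer. We determine how much they can lose by keeping their speeds constant. We first give a formula that estimates the optimal intercept time of every such configuration within a factor $\exp(O(\sqrt{\ln n}))$. Independent random constant speeds attain this estimate with high probability, so cooperation and feedback together gain at most that factor. We then construct configurations in which a single change of speed, announced in advance, beats every choice of constant speeds by a factor $\exp(\Omega(\sqrt{\ln n}))$. The worst-case price of constant speeds is therefore $\exp(\Theta(\sqrt{\ln n}))$.

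## I. Introduction

We consider the evasion model of Bajaj, Garcia and Bopardikar [1]. A unit-speed pursuer must intercept $n$ evaders that travel along parallel lanes, as when an aerial vehicle inspects traffic. Each evader controls only its speed, and the team tries to delay the last interception. The model allows a speed to depend on the history of play, but the strategies analyzed in [1] hold every speed constant. We ask how far strategies of that kind can be improved when the pursuer is free to choose its route.

### A. Related work

The authors of [1] give cooperation rules against a pursuer that follows a prescribed order. For a free order, they derive an $O(\sqrt n)$ intercept time when each evader keeps one of the two extreme speeds. They list constant-factor approximations as future work. Successive pursuit of evaders that can steer is studied in [2], [3]. Routing through targets with given velocities is studied in [4], [5], [6], and the fact that diverging targets multiply the travel time underlies a hardness result in [4]. To our knowledge, no earlier work estimates the value of the free-order game on each configuration, or separates constant from varying speeds in it.

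Our analysis leads to a covering problem related to non-uniform $k$-center and to firefighting on trees [7]–[10]. In our problem each point has its own tolerance. Moreover, each extra center multiplies the intercept time by a constant, so we need a sharp additive bound on the number of extra centers.

Several of our tools are borrowed. Sweeping with detours goes back to Few [11], and the counting step in Lemma IV.1 is an Occam argument [12]. Lemma IV.2 combines the primal-dual method of Jain and Vazirani [13] with the decomposition principle of Carr and Vempala [14]. Lemma IV.4 patches solutions by a fair-division theorem, as Grandoni, Ravi, Singh and Zenklusen do for matchings [15], and uses repeated halving as in [16].

### B. Contributions

Throughout, the speed interval and the starting region are fixed, the region excludes the pursuer's initial location, and the order of interception is free.

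We introduce a weighted median cost $\Phi$ of the evaders' lanes. We give a pursuit strategy that finishes in time $O(\Phi)$, whatever the evaders do. We then show that independent random constant speeds force, with high probability, a time of at least $\Phi e^{-O(\sqrt{\ln n})}$, even if the pursuer is told the speeds. These evaders use no communication and no observations.

We also prove that the exponent $\sqrt{\ln n}$ cannot be improved by any method of choosing constant speeds. On a suitable family of configurations, one change of speed gains a factor $e^{\Omega(\sqrt{\ln n})}$ over the best constant speeds. Hence constant speeds cannot give a constant-factor, or even a polylogarithmic, approximation for the free-order game.

### C. Organization

Section II defines the game and the quantity $\Phi$. Section III gives the pursuit strategy, and Section IV analyzes random speeds. Section V constructs the separating example and proves the tight bound. Section VI lists open questions.

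## II. Problem Formulation

Write $a=u_{\min}$ and $b=u_{\max}$, where $0<a<b<1$. The pursuer $P$ starts at the origin. A *route* is a trajectory $(X(t),Y(t))$ of $P$ with speed at most one. A *Manhattan route* consists of unit-speed moves parallel to the axes.

Let $\mathcal E\subset\mathbb R^2$ be a compact set with nonempty interior that does not contain the origin. For example, $\mathcal E$ may be a rectangle, with a small open disc around $P$ removed if necessary. We rescale length and time so that $\mathcal E$ is at distance at least $2$ from the origin, and we fix $D\ge2$ with $\mathcal E\subset[-D,D]^2$. All constants, including those implicit in asymptotic notation and in the word "large", depend only on $a$, $b$ and $\mathcal E$.

A *configuration* is a list of initial locations $(x_i,y_i)\in\mathcal E$, $1\le i\le n$. Evader $E_i$ is at $(x_i,y_i(t))$ at time $t$, where $y_i(t)=y_i+\int_0^t v_i$ for a measurable *speed profile* $v_i(\cdot)$ with values in $[a,b]$. It is intercepted when $P$ is at the same point. No interception is possible by time $1$.

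**Definition 1 (Values of a configuration).** The payoff is the time of the last interception.

1. $T_{\rm con}$ is the supremum over constant speeds of the infimum of the payoff over routes.
2. $T_{\rm var}$ is the supremum over speed profiles of the infimum of the payoff over routes.
3. $T_{\rm fb}$ is the infimum, over pursuit strategies that use only past and present locations, of the supremum of the payoff over speed profiles.

Thus $1\le T_{\rm con}\le T_{\rm var}\le T_{\rm fb}$. No evasive strategy, including a cooperative feedback strategy, can guarantee more than $T_{\rm fb}$. Our upper bounds use Manhattan routes and our lower bounds hold for all routes, so the results hold for either type of pursuer.

**Problem II.1 (Price of constant speeds).** Determine the suprema of $T_{\rm var}/T_{\rm con}$ and $T_{\rm fb}/T_{\rm con}$ over configurations with at most $n$ evaders.

Let $\eta(v)=\frac12\ln\frac{1+v}{1-v}$, and define

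$$
\rho=e^{\eta(b)-\eta(a)}=\sqrt{\frac{(1+b)(1-a)}{(1-b)(1+a)}}>1,
$$

$$
\Phi=\min_{m\ge1}\ \min_{c_1,\dots,c_m\in\mathbb R}\Big[\rho^m+\sum_{i=1}^n\min_{1\le j\le m}\rho^j|x_i-c_j|\Big]. \tag{1}
$$

The centers $c_j$ may be taken in $[-D,D]$. The choice $m=1$, $c_1=0$ gives $\Phi\le\rho(1+nD)$.

## III. Pursuit Strategy

We first describe two elementary moves. Fix a point of the $(t,y)$-plane, called the *apex*, and measure time and ordinate from it. When $t>0$ and $at\le Y\le bt$, define the *age* $\tau$ and the *pace* $h\in[0,1]$ of $P$ by

$$
\tau=\sqrt{t^2-Y^2},\qquad h=\frac{\eta(Y/t)-\eta(a)}{\ln\rho}.
$$

Then $\tau\le t\le\tau/\sqrt{1-b^2}$, and

$$
t\pm Y=\tau\,\big(e^{\eta(a)}\rho^{h}\big)^{\pm1}. \tag{2}
$$

**Lemma III.1 (Elementary moves).** A vertical unit-speed move that changes the pace by $\delta$ multiplies the age by $\rho^{|\delta|}$. Also, $P$ can *shift* its abscissa by a distance $d$ and end at the same pace, while adding at most $d/(1-b)$ to its age.

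*Proof.* An upward move preserves $t-Y$ and a downward move preserves $t+Y$, so (2) gives the first claim. For the second, let $v=Y/t$. Move horizontally for time $d$, and then upward for time $vd/(1-v)$. This restores $Y/t=v$ and adds $\sqrt{1-v^2}\,d/(1-v)$ to the age. ∎

For the rest of this section, the apex is the intersection of the lines given by $y=at-D$ and $y=bt+D$ in the original coordinates. All evaders remain between these two *edges*, which have paces $0$ and $1$.

**Definition 2 (Sweep).** To sweep a set $S$ of evaders along the line $x=c$, the pursuer starts on one edge and moves vertically toward the other. Whenever a remaining $E_i\in S$ has the same ordinate as $P$, it makes the following uninterrupted detour, where $d=|x_i-c|$.

1. Move horizontally to $x_i$, and then upward for time $bd/(1-b)$.
2. Move horizontally back to $c$.
3. Move vertically, against the direction of the sweep, for time $bd/(1-b)$.

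Ties are broken by index. The sweep ends when $P$ is on the other edge and no detour is in progress or due.

**Lemma III.2 (Time of a sweep).** For all speed profiles, a sweep that starts at age $\tau$ intercepts all of $S$ and ends at age at most $\rho\tau+O\big(\sum_{i\in S}|x_i-c|\big)$.

*Proof.* Step 1 lasts $d/(1-b)$. During it $E_i$ rises by at most $bd/(1-b)$, so $E_i$ is intercepted. The whole detour lasts $2d/(1-b)$.

In an upward sweep, a detour returns $P$ to its previous ordinate, and no evader moves down. In a downward sweep, a detour raises $P$ by $2bd/(1-b)$, which is at least the rise of any evader. Hence, outside detours, every remaining member of $S$ is level with $P$ or ahead of it. None can remain when the sweep ends.

In an upward sweep, $t-Y$ changes only during detours, by $O(d)$ for each. The same holds for $t+Y$ in a downward sweep. Applying (2) on the two edges gives the bound. ∎

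> **Algorithm 1: Alternating sweeps**
>
> 1. Take $c_1,\dots,c_m\in[-D,D]$ attaining (1).
> 2. Assign each $E_i$ to a set $S_j$ for which $\rho^j|x_i-c_j|$ is least.
> 3. Move down to the lower edge.
> 4. For $j=m,m-1,\dots,1$, shift to $c_j$ and sweep $S_j$.

**Theorem III.3 (Upper bound on the intercept time).** Every configuration in $\mathcal E$ satisfies $T_{\rm fb}=O(\Phi)$.

*Proof.* Step 3 ends at age $O(1)$. Iteration $j$ multiplies the age by at most $\rho$ and adds $O(1+\sum_{i\in S_j}|x_i-c_j|)$. It is followed by $j-1$ further iterations. The final age, and hence the final time, is

$$
O\Big(\rho^m+\sum_{j=1}^m\rho^{j}\Big(1+\sum_{i\in S_j}|x_i-c_j|\Big)\Big)=O(\Phi).\qquad∎
$$

## IV. Evasive Strategy

We return to the original coordinates. We first show that a route that catches randomly moving evaders must do the equivalent of one sweep near each lane, possibly in many fragments. We then assemble the fragments into whole sweeps.

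### A. Random speeds

**Definition 3 (Random strategy).** Fix a switch time $t^*\in[1,\infty]$. Each evader draws two speeds $v,v'$ such that $\eta(v)$ and $\eta(v')$ are uniform on $[\eta(a),\eta(b)]$. All draws are independent. The evader uses $v$ until time $t^*$ and $v'$ afterwards. The case $t^*=\infty$ gives constant speeds.

**Lemma IV.1 (Fractional sweeps).** There are constants $C_1\ge1$ and $\gamma>0$ with the following property. Fix a configuration with $n$ large, a switch time $t^*$, and $T\in(1,n^2]$. With probability at least $1-1/n$, every route that intercepts all evaders by time $T$ admits a measure $\mu$ on $[1,\min\{T,2t^*\}]$ and numbers $\beta_i>0$ such that:

- **(a)** $\mu([t_1,t_2])\le\log_\rho(t_2/t_1)+C_1$ whenever $1\le t_1\le t_2$;
- **(b)** $\sum_i\beta_i\le H:=C_1\ln^4n$;
- **(c)** each set $K_i=\{t\in[1,T]:|X(t)-x_i|\le\beta_it\}$ satisfies

$$
\mu(K_i)\ge1\qquad\text{or}\qquad\int_{K_i\cap[2t^*,T]}\frac{dt}{t}\ge\gamma .
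$$

*Proof.* **Step 1: a clock.** Given a route, replace $Y(t)$ by the nearest point of $[at-D,bt+D]$. This preserves every interception. The functions $X$ and $Y$ remain $1$-Lipschitz, which is the only speed constraint that we use.

The functions $z^\pm(t)=t\pm Y(t)$ are nondecreasing, lie in $[0,2t]$, and are at least $(1-b)t-D$. Thus $1+z^\pm(t)=\Theta(t)$ for $t\ge1$. Define

$$
\phi(z)=\int_0^z\frac{d\zeta}{\max\{\zeta-D,\,1-b\}},\qquad
s(t)=\frac{\phi(z^+(t))+\phi(z^-(t))}{2\ln\rho}.
$$

The function $\phi$ is Lipschitz, and $\phi(z)=\ln(1+z)+O(1)$ for $z\ge0$. Hence $s$ is continuous and nondecreasing, and

$$
s(t)=\log_\rho t+O(1)\qquad(t\ge1). \tag{3}
$$

**Step 2: a union bound over routes.** Fix a *scale* $\beta\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Cut $[1,T]$ at the powers of $1+\beta$ and at $t^*$ and $2t^*$. This gives $W=O(\beta^{-1}\ln n)$ closed intervals, called *windows*.

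The *record* of a route lists, for each window $I$:

- the indices $i$ with $x_i\in X(I)$;
- the two intervals $J^\pm$ obtained from $z^\pm(I)$ by rounding the endpoints outward to multiples of $n^{-3}$.

Since $X(I)$ is an interval, there are at most $(n^2+1)(2n^5+1)^4\le n^{23}$ possibilities for each window. So there are at most $n^{23W}$ records.

Say that $E_i$ *fits* a window $I$ of a record if $i$ is listed for $I$ and, for some $t\in I$, both $t+y_i(t)\in J^+$ and $t-y_i(t)\in J^-$. It fits the record if it fits some window. An evader intercepted by time $T$ fits the record of the route.

For a fixed record, let $\pi_i$ be the probability that $E_i$ fits it. These events are independent. Put $\varepsilon=1/\ln n$, and call a record *bad* if $\pi_i\le1-\varepsilon$ for at least $25W\ln^2n$ indices. All evaders fit a given bad record with probability at most $n^{-25W}$.

We sum over the records and the scales. With probability at least $1-1/n$, no bad record at any scale is fitted by all evaders. Assume this event, and fix a route that finishes by time $T$. At each scale $\beta$, its record satisfies

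$$
\#\{i:\pi_i\le1-\varepsilon\}=O(\beta^{-1}\ln^3n). \tag{4}
$$

**Step 3: one window.** We now bound the numbers $\pi_i$ of this record. The route is fixed, and probabilities refer to fresh draws $v,v'$. Let $I=[t_1,t_2]$ be a window.

Suppose that $I\subset[1,t^*]$ and that $E_i$ fits $I$ at time $t$. The numbers $\zeta^\pm=t\pm y_i(t)\in J^\pm$ satisfy $\zeta^\pm\mp y_i=(1\pm v)t\ge1-b$, and

$$
2\eta(v)=\ln(\zeta^+-y_i)-\ln(\zeta^-+y_i).
$$

On the half-line where $\zeta\mp y_i\ge1-b$, the derivative of $\ln(\zeta\mp y_i)$ is at most $\phi'(\zeta)$. So the values of $2\eta(v)$ that fit $I$ lie in an interval of length $|\phi(J^+)|+|\phi(J^-)|$. Since $\eta(v)$ is uniform on an interval of length $\ln\rho$,

$$
\Pr(E_i\text{ fits }I)\le s(t_2)-s(t_1)+O(n^{-3}). \tag{5}
$$

Suppose instead that $t_1\ge t^*$. Fitting $I$ forces

$$
y_i(t_1)=y_i+vt^*+v'(t_1-t^*)
$$

to lie within $4|I|+n^{-3}$ of $Y(t_1)$. If $I\subset[t^*,2t^*]$, the coefficient of $v$ is at least $t_1/2$. If $I\subset[2t^*,T]$, the coefficient of $v'$ is at least $t_1/2$. The speeds have bounded density, and $t_2\le2t_1$. So, for a constant $C_0$,

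$$
\Pr(E_i\text{ fits }I)\le C_0\int_I\frac{dt}{t}+O(n^{-3}). \tag{6}
$$

When $I\subset[2t^*,T]$, this bound also holds conditionally on $v$.

**Step 4: all windows.** Suppose that $\pi_i>1-\varepsilon$ at scale $\beta$. Every window that lists $i$ is contained in

$$
K=\{t\in[1,T]:|X(t)-x_i|\le\beta t\},
$$

because its length is at most $\beta t_1$. Put

$$
m_1=\int_{K\cap[1,t^*]}ds,\qquad m_2=\int_{K\cap[t^*,2t^*]}\frac{dt}t,\qquad m_3=\int_{K\cap[2t^*,T]}\frac{dt}t .
$$

Let $F_1,F_2,F_3$ be the events that $E_i$ fits a window in the respective period. Summing (5) and (6) gives, with $\delta=O(Wn^{-3})=O(1/n)$,

$$
\Pr(F_1)\le m_1+\delta,\qquad\Pr(F_2)\le C_0m_2+\delta,\qquad\Pr(F_3\mid v)\le C_0m_3+\delta .
$$

Set $\gamma=1/(4C_0)$. If $m_3<\gamma$, then $\Pr(F_3\mid v)\le1/2$. Since $F_1$ depends only on $v$,

$$
\varepsilon>1-\pi_i\ge\Pr(F_1^c\cap F_3^c)-\Pr(F_2)\ge\tfrac12(1-m_1-\delta)-C_0m_2-\delta .
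$$

For large $n$ this gives $m_1+2C_0m_2\ge1-3\varepsilon$.

To define $\mu$, take the measure equal to $ds$ on $[1,t^*]$ and to $2C_0\,dt/t$ on $[t^*,2t^*]$. Restrict it to $[1,T]$, divide it by $1-3\varepsilon$, and add a unit atom at $t=1$. We have shown that $\mu(K)\ge1$ or $m_3\ge\gamma$. Property (a) follows from (3) and $\varepsilon\ln T\le2$.

**Step 5: the numbers $\beta_i$.** Let $\beta_i$ be the smallest scale at which $\pi_i>1-\varepsilon$. If there is none, let $\beta_i=D+1$, so that $1\in K_i$ and $\mu(K_i)\ge1$. In both cases (c) holds.

Evaders assigned the smallest scale contribute at most $1$ to $\sum_i\beta_i$. An evader assigned any other scale $2\beta$ is counted in (4) at scale $\beta$. An evader assigned $D+1$ is counted in (4) at scale $1$. Thus each of the $O(\ln n)$ possible values contributes $O(\ln^3n)$ to the sum, which proves (b). ∎

### B. From fractional to whole sweeps

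Fix tolerances $\alpha_1,\dots,\alpha_n>0$. A *site* is a pair $p=(r_p,c_p)$ with *level* $r_p\ge0$ and *position* $c_p\in\mathbb R$. It is *near* $i$ if $\rho^{r_p}|x_i-c_p|\le\alpha_i$.

A *cover* is a finite multiset $Q$ of sites that contains, for every $i$, a site $p$ with $\rho^{r_p}|x_i-c_p|\le3\alpha_i$. We say that such a site *serves* $i$. Let $N_Q(r)$ be the number of sites of $Q$ with level at most $r$.

**Lemma IV.2 (Random covers).** Let $\mathcal P$ be a finite set of sites with weights $\mu_p\ge0$. Suppose that, for each $i$, the sites near $i$ have total weight at least $1$. Then there is a random cover $Q\subset\mathcal P$ with $\Pr(p\in Q)\le\mu_p$ for all $p$.

*Proof.* We must show that $(\mu_p)$ lies in the sum of the nonnegative orthant and the convex hull of the indicator vectors of covers. By the separating hyperplane theorem, it suffices to find, for any costs $w_p\ge0$, a cover $Q\subset\mathcal P$ with $\sum_{p\in Q}w_p\le\sum_pw_p\mu_p$.

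Start with all prices $\theta_i$ equal to zero. Process the indices in nondecreasing order of $\alpha_i$, raising $\theta_i$ as far as the constraints

$$
\sum_{j:\ p\text{ near }j}\theta_j\le w_p\qquad(p\in\mathcal P)
$$

allow. After the turn of $i$, some site $p(i)$ near $i$ has a tight constraint. Later indices to which $p(i)$ is near receive price zero. Hence, if $\theta_j>0$ and $p(i)$ is near $j$, then $\alpha_j\le\alpha_i$.

Now scan the tight sites in nondecreasing order of level. Add a site to $Q$ unless it and some site already in $Q$ are near a common index of positive price. Each positive price is counted at most once in the constraints of $Q$, so

$$
\sum_{p\in Q}w_p\le\sum_i\theta_i\le\sum_i\theta_i\sum_{p\text{ near }i}\mu_p\le\sum_pw_p\mu_p .
$$

It remains to check that each $i$ is served. If $p=p(i)$ is not in $Q$, then there are $p'\in Q$ with $r_{p'}\le r_p$ and an index $j$ with $\theta_j>0$ such that both sites are near $j$. Therefore

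$$
\rho^{r_{p'}}|x_i-c_{p'}|\le\rho^{r_p}|x_i-c_p|+\rho^{r_p}|c_p-x_j|+\rho^{r_{p'}}|x_j-c_{p'}|\le\alpha_i+2\alpha_j\le3\alpha_i .\qquad∎
$$

To remove the randomness, we use the following known result.

**Lemma IV.3 (Necklace bisection [17], [18]).** Suppose that a row of beads has $q$ types, each occurring an even number of times. The row can be cut in at most $q$ places, and the pieces divided into two groups, so that each group contains exactly half of the beads of each type.

**Lemma IV.4 (Patching covers).** Let $Q$ be a random cover with finitely many possible values, and let $M=\mathbb E|Q|$. There is a cover $Q^*$ with

$$
N_{Q^*}(r)\le\mathbb E N_Q(r)+O(1+\sqrt M)\qquad\text{for all }r\in[0,\infty].
$$

*Proof.* Approximate the law of $Q$ by dyadic probabilities. For some $J$, this gives a list of $2^J$ covers over which the average of $N_{\cdot}(r)$ is at most $\mathbb EN_Q(r)+1$ for every $r$. We halve this list repeatedly.

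Suppose that the list has $2^j$ covers, with $j\ge1$, and $S$ sites in total. Pair the covers, and call one cover in each pair red and the other blue. Arrange all $S$ sites in a row, one pair after another, ordered by position within each pair.

Let $\ell=2\lceil\sqrt S\rceil$. Sort all red sites by level and divide them into consecutive batches of size $\ell$, the last possibly smaller. Do the same for the blue sites. These batches, of which there are at most $\sqrt S+2$, are the bead types. For each batch of odd size, append a dummy bead of that type to the row.

Apply Lemma IV.3. Keep the red sites in the first group and the blue sites in the second. For each cut between two sites of the same pair, give that pair a new site of level $0$, at the position of the site just left of the cut.

We claim that each pair now yields a cover. Given $i$, take a red site $p$ and a blue site $p'$ of that pair that serve $i$. If no cut separates them, they lie in the same piece, so one of them is kept. Otherwise there is a new site at a position $c$ between $c_p$ and $c_{p'}$. It serves $i$, because

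$$
|x_i-c|\le\max\{|x_i-c_p|,\,|x_i-c_{p'}|\}\le3\alpha_i .
$$

The red sites of level at most $r$ consist of batches of size $\ell$ and at most $\ell$ further sites. Exactly half of each such batch is kept. The same holds for blue. Counting the new sites as well, the total number of sites of level at most $r$ is now at most half of its previous value plus $O(\sqrt S)$.

Let $\bar N_j(r)$ be the average count when the list has $2^j$ covers, and let $M_j=\bar N_j(\infty)$. Since $S=2^jM_j$, there is an absolute constant $C$ such that

$$
\bar N_{j-1}(r)\le\bar N_j(r)+2C\,2^{-j/2}\sqrt{M_j}. \tag{7}
$$

Taking $r=\infty$ gives $\sqrt{M_{j-1}}\le\sqrt{M_j}+C2^{-j/2}$. Hence $\sqrt{M_j}\le\sqrt{M+1}+O(1)$ for all $j$. Summing (7) over $j=1,\dots,J$ completes the proof. ∎

**Theorem IV.5 (Lower bound for every configuration).** There is a constant $C$ such that the following holds for every configuration of $n\ge2$ evaders in $\mathcal E$. If the evaders use the random strategy with $t^*=\infty$, then, with probability at least $1-1/n$, no route intercepts them all by time $\Phi e^{-C\sqrt{\ln n}}$. Consequently,

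$$
\Phi\,e^{-C\sqrt{\ln n}}\le T_{\rm con}\le T_{\rm var}\le T_{\rm fb}\le C\,\Phi .
$$

*Proof.* Let $T=\Phi e^{-C\sqrt{\ln n}}$. There is nothing to prove about routes if $T\le1$. Since $\Phi\le\rho(1+nD)$, a large $C$ ensures $T\le1$ for any bounded range of $n$. So assume that $n$ is large and $1<T\le n^2$.

Suppose that the event of Lemma IV.1 holds and that some route finishes by time $T$. As $t^*=\infty$, we have $\mu(K_i)\ge1$ for all $i$. Set $\alpha_i=\beta_iT$. Associate with each $t\in[1,T]$ the site $(\log_\rho(T/t),X(t))$. It is near $i$ exactly when $t\in K_i$.

Partition $[1,T]$ into finitely many classes according to $\lfloor\log_\rho(T/t)\rfloor$ and the set $\{i:t\in K_i\}$. Take the site of one time from each class, and give it the $\mu$-measure of the class as its weight. These sites satisfy the hypothesis of Lemma IV.2. By (a), those of level at most $r$ have weight at most $r+1+C_1$. The total weight is at most $\log_\rho T+C_1=O(\ln n)$.

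Lemmas IV.2 and IV.4 now give a cover $Q^*$ and a number $\kappa=O(\sqrt{\ln n})$ such that

$$
N_{Q^*}(r)\le r+\kappa\quad(r\ge0),\qquad m:=|Q^*|\le\log_\rho T+\kappa .
$$

List the sites $(r_j,c_j)$ of $Q^*$ in nondecreasing order of level. Then $j\le N_{Q^*}(r_j)\le r_j+\kappa$. Using these centers in (1), and then (b),

$$
\Phi\le\rho^\kappa\Big(T+3\sum_i\alpha_i\Big)\le\rho^\kappa(1+3H)\,T\le e^{C_2\sqrt{\ln n}}\,T .
$$

The constant $C_2$ does not depend on $C$, so this is a contradiction when $C>C_2$. The last inequality of the theorem is Theorem III.3. ∎

**Remark 1 (Intermediate speeds are needed).** Theorem IV.5 has no analogue for constant speeds restricted to $\{a,b\}$. Space the evaders evenly on a fixed horizontal segment. With two speeds they form two rows, which $P$ clears in time $O(1)$ by Lemma III.1. However, $\Phi=\Omega(n)$. Indeed, if $\rho^m\le n$, then only $O(\ln n+\delta n)$ evaders lie within $\delta\rho^{-j}$ of some $c_j$. For a small constant $\delta$, at least $n/2$ evaders therefore contribute $\delta$ or more to (1).

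## V. Fundamental Limit of Constant Speeds

We now show that the exponent in Theorem IV.5 is optimal. Against constant speeds, $P$ can do most of a sweep early and finish the small remainder much later. If the surviving evaders redraw their speeds in between, that remainder costs a constant fraction of a whole sweep. We build a configuration in which this loss is incurred $\Theta(\sqrt{\ln n})$ times.

Fix a horizontal segment $[x_0,x_0+\Delta]\times\{y_0\}$ in $\mathcal E$, with $\Delta>0$. Fix an even integer $A\ge12\ln\rho/\gamma$, where $\gamma$ comes from Lemma IV.1. For a large integer $k$, put

$$
B=Ak,\qquad L=kB,\qquad R=\rho^L .
$$

A *comb* with size $N$, *release time* $\sigma$ and *anchor* $c$ consists of $N$ evaders on the line $y=y_0$. They lie on one side of $c$, at distances $\sigma/N^2,2\sigma/N^2,\dots,\sigma/N$ from it. These distances sum to at most $\sigma$. Informally, the comb becomes cheap to sweep at time $\sigma$.

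The configuration has $k$ *platoons*, indexed by $g=0,\dots,k-1$. Each platoon has $B$ *squads*, indexed by $j=1,\dots,B$. Squad $(g,j)$ has anchor $x_0+g\Delta/k+3j/R$ and consists of two combs:

- a *heavy* comb to the right of the anchor, with size $\lceil R^3\rceil$ and release time $\rho^{gB}$;
- a *light* comb to the left of the anchor, with size $\lceil R^2\rceil$ and release time $\rho^{gB+k}$.

All release times are at most $R$, so each squad lies within $1/R$ of its anchor. Different squads are therefore at least $1/R$ apart. Each platoon has width $O(B/R)$. For large $k$, different platoons are at least $\Delta/(2k)$ apart, and all evaders occupy distinct points of the segment. Their number $n_k$ satisfies $n_k\ge R^3$ and $\ln n_k=\Theta(k^2)$.

**Lemma V.1 (Time against constant speeds).** For this configuration,

$$
\ln T_{\rm con}\le\ln R+\gamma k/4+O(\ln k).
$$

*Proof.* Fix any constant speeds, and place the apex at $(t,y)=(0,y_0)$. Each evader then has a constant pace in $[0,1]$. It is intercepted when $P$ has the same pace and the same abscissa.

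In a *pass* over an interval of paces, $P$ moves vertically through that interval at an anchor. On reaching the pace of a designated evader, it shifts to that evader and back. Consecutive passes over the same interval alternate in direction, with a shift to the next anchor between them.

Let $f=1/A$. The pursuer first reaches pace $0$, at an age $\tau_0=O(1)$. For $g=0,\dots,k-1$, it then does the following.

1. For each squad of platoon $g$, make a pass over $[0,f]$ and collect the heavy evaders with pace at most $f$. As $B$ is even, these passes end at pace $0$. Move to pace $f$.
2. For each squad of platoon $g$, make a pass over $[f,1]$ and collect all of its evaders with pace above $f$. These passes end at pace $f$. Return to pace $0$.

Only light evaders with pace at most $f$ now remain. Finally, $P$ makes one pass over $[0,f]$ for each platoon, at any anchor of that platoon, and collects them.

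The total variation of the pace is $k(B+2f)+kf=L+3k/A$. For a shift of length $d$, let $\ell$ be the total variation of the pace before that shift. By Lemma III.1, the final age is at most

$$
\rho^{L+3k/A}\Big(\tau_0+\frac1{1-b}\sum_{\rm shifts}d\,\rho^{-\ell}\Big).
$$

There are four kinds of shifts in this sum.

- A heavy comb of platoon $g$ requires shifts of total length at most $2\rho^{gB}$, all with $\ell\ge gB$. It contributes at most $2$.
- In step 2, a light comb requires shifts of total length at most $2\rho^{gB+k}$, all with $\ell\ge gB+fB=gB+k$. It contributes at most $2$.
- A final pass collects $O(BR^2)$ evaders at distance $O(B/R)$, with $\ell\ge L$. It contributes $O(B^2)$.
- The shifts between anchors contribute $O(L)$ in total.

Hence $T_{\rm con}=O(kB^2)\,R\,\rho^{3k/A}$. The choice of $A$ gives $\rho^{3k/A}\le e^{\gamma k/4}$. ∎

**Lemma V.2 (Time against one change of speed).** For this configuration there are speed profiles, each constant before and after one common switch time, such that every route needs a time whose logarithm is at least

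$$
\ln R+\gamma k/2-O(\ln k).
$$

*Proof.* Let $H=C_1\ln^4n_k$, which is polynomially bounded in $k$. Set

$$
t^*=\frac{R}{10H},\qquad T=2t^*e^{\gamma k/2}.
$$

For large $k$ we have $t^*\ge1$ and $T\le R^{3/2}\le n_k^2$. Fix an outcome of the random strategy for which the event of Lemma IV.1 holds. It suffices to show that no route finishes by time $T$. Suppose that one does, and take its $\mu$, $\beta_i$ and $K_i$. Since $2t^*\le R$, property (a) bounds the total mass of $\mu$ by $2L$.

**Step 1: a representative for each comb.** Consider a comb with size $N$ and release time $\sigma$, and put $\sigma'=\sigma/(HL^2)$. By (b), at least $N/2$ of its members have $\beta_i\le2H/N$.

For a time $t\le\sigma'$, those among them with $t\in K_i$ lie in an interval of length $4H\sigma'/N$. The spacing of the comb is $\sigma/N^2$, so there are at most $1+4N/L^2\le5N/L^2$ of them. Integrating against $\mu$ and averaging, we find a member with

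$$
\beta_i\le\frac{2H}N,\qquad\mu(K_i\cap[0,\sigma'])\le\frac{20}L. \tag{8}
$$

Call it the *representative* of the comb.

**Step 2: disjointness.** For large $k$, the first bound in (8) has three consequences.

- **(i)** For representatives of different squads, the sets $K_i\cap[1,2t^*]$ are disjoint, because $2t^*\beta_i\le2/(5R)<1/(2R)$.
- **(ii)** For heavy representatives, the sets $K_i$ are pairwise disjoint, because $T\beta_i\le2HR^{-3/2}<1/(2R)$.
- **(iii)** For light representatives of different platoons, the sets $K_i$ are disjoint, because $T\beta_i\le2HR^{-1/2}<\Delta/(4k)$.

**Step 3: counting.** Call a representative *late* if it satisfies the second alternative in (c). We have $\int_{2t^*}^Tdt/t=\gamma k/2$. By (ii), at most $k/2$ heavy representatives are late. By (iii), at most $k/2$ platoons contain a late light representative.

Choose a platoon $g$ that contains no late light representative. Take its $B$ light representatives, together with all heavy representatives of platoons $g+1,\dots,k-1$ that are not late. This gives between $L-gB-k/2$ and $L$ evaders, all from different squads.

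Each of them has $\mu(K_i)\ge1$. Each belongs to a comb with release time at least $\rho^{gB+k}$, since $B\ge k$. Put $t_1=\rho^{gB+k}/(HL^2)$, which lies in $[1,R]$ for large $k$. The measure $\mu$ is supported in $[1,2t^*]$, so (8) and (i) give

$$
\mu([t_1,R])\ge L-gB-k/2-20 .
$$

On the other hand, (a) gives

$$
\mu([t_1,R])\le L-gB-k+O(\ln k).
$$

These bounds contradict each other for large $k$. ∎

**Theorem V.3 (Price of constant speeds).** Fix $0<a<b<1$ and a compact set $\mathcal E$ with nonempty interior that does not contain the pursuer's initial location. As $n\to\infty$,

$$
\sup\frac{T_{\rm var}}{T_{\rm con}}=e^{\Theta(\sqrt{\ln n})}\qquad\text{and}\qquad\sup\frac{T_{\rm fb}}{T_{\rm con}}=e^{\Theta(\sqrt{\ln n})},
$$

where the suprema are over configurations of at most $n$ evaders in $\mathcal E$. The lower bounds hold even if the evaders start on one horizontal line, change speed only once, and announce their speed profiles in advance.

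*Proof.* Theorem IV.5 gives both upper bounds for two or more evaders. For one evader the ratios are $O(1)$ by Theorem III.3.

For the lower bounds, take the largest $k$ with $n_k\le n$, so that $k=\Theta(\sqrt{\ln n})$. Lemmas V.1 and V.2 give

$$
\ln\frac{T_{\rm fb}}{T_{\rm con}}\ge\ln\frac{T_{\rm var}}{T_{\rm con}}\ge\frac{\gamma k}4-O(\ln k)=\Omega(\sqrt{\ln n}).\qquad∎
$$

## VI. Conclusions and Future Work

We studied translating evaders that start in a fixed region away from a pursuer that chooses its own order. In this setting, the worst-case price of constant speeds is $\exp(\Theta(\sqrt{\ln n}))$. Independent random speeds achieve this guarantee on every configuration, and one change of speed already produces a matching gap.

Three questions remain open. We have not determined the constant in the exponent. Our upper bound on the price does not cover evaders that start arbitrarily close to the pursuer, since its constants depend on $\mathcal E$. Finally, we do not know whether the feedback value $T_{\rm fb}$ can be approximated within a constant factor in polynomial time.
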